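\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{When the proposer moves first, blockchain censorship favours the whales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When the proposer moves first}
\institute{}
\maketitle

\begin{abstract}
In the rational censorship attack of \cite{yeo}, validators sign up to a coalition that then keeps all block rewards. It was shown in \cite{jyw} that, under a uniform arrival order, a detectability threshold can make the attack unprofitable for whales. We show that this protection disappears if the stake-elected block proposer signs first and the others follow after independent delays, larger validators being no slower. For every stake distribution and every threshold, the $r$ largest validators then together earn at least their fair share in expectation, for all $r$. We next let the attack recur in every epoch, with restaked rewards and unbounded supply. Suppose that the delays are exponential, with a positive base rate that rises with stake at an arbitrarily small positive slope. Then almost surely each validator's share tends either to zero or to a limit above $1-t$, where $t\geq\frac12$ is the power threshold. This holds even if only one validator can be censored per epoch. For $t=\frac12$, the chain ends in a monopoly.
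\end{abstract}

\section{Introduction}
Yeo and Zhang~\cite{yeo} showed that a public blackboard suffices for rational validators to organise the censorship of their peers. One validator posts a contract and the others sign up. Once the signatories hold a fraction $t$ of the voting power, they ignore everyone else and divide the rewards in proportion to stake. To go unnoticed, the coalition must also contain at least $k$ of the $n$ validators.

Jiang, Yeo and Wen~\cite{jyw} asked who profits from this attack in expectation. They considered a few equal whales among many equal minnows, arriving in a uniformly random order, and proved that for large $n$ and $k<n$ the whales earn less than under honest play. They suggested that whales may therefore refuse to take part, so that some concentration of stake would protect a chain. They left two questions open: what happens for other stake distributions, and what happens when the order is not uniform.

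The second question matters because the blackboard is itself a blockchain. No validator loses by signing earlier, and the proposer of the first block can write its own name at the top. The first place is thus allotted by the chain's leader election, in proportion to stake. Shuffling the responses with a randomness beacon, as proposed in~\cite{yeo}, does not alter this, since the validator that posts the contract is counted before any response.

In this work we answer both questions for orders of this kind. Changing the law of the first arrival alone removes the whales' loss, for every stake distribution. If larger validators also respond slightly faster, then repeated attacks transfer essentially all stake to validators that are too large to be censored. In this model, censorship produces centralisation, and no detectability threshold $k<n$ stops it.

Our results are consistent with the theorem of~\cite{jyw}, whose first arrival is uniform. They show that its protective effect depends on that assumption.

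\subsection{Our contributions}
\begin{itemize}
\item (Model.) We introduce \emph{proposer-first} orders. The opener is elected in proportion to stake, and the others arrive after independent delays that are stochastically no longer for larger validators. Stakes are arbitrary, and detection may depend on head count, on missing stake, or on both.
\item (One attack.) We write each validator's expected profit as a sum of pairwise flows, and prove that under a proposer-first order no flow runs from a larger validator to a smaller one (\Cref{thm:one}). In particular, the whales of~\cite{jyw} never lose.
\item (Repeated attacks.) Let the attack recur with restaked rewards and unbounded supply, and let $k<n$ and $\frac12\leq t<1$. Suppose that the delays are exponential with a rate such as $1+\delta\cdot\text{share}$, for any $\delta>0$. Then from any initial stakes, almost surely fewer than $1/(1-t)$ validators keep a positive share (\Cref{thm:collapse}). This leaves one validator for $t=\frac12$ and at most two for $t=\frac23$. The bound is attained, and the result fails for $\delta=0$.
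\item (Sybil-neutral orders.) The only symmetric order that is unaffected by splitting stake among identities is proposer-first (\Cref{prop:split}). Under the same dynamics it leaves at most $\max\{k,1/(1-t)\}$ validators with a positive share (\Cref{thm:sizebiased}).
\end{itemize}

\subsection{Related work}
\paragraph{Censorship of validators.}
The attack and its equilibrium analysis come from~\cite{yeo}. The comparison between expected attack rewards and fair shares comes from~\cite{jyw}, the work closest to ours. Neither paper follows the stakes over time. Attacks that lower other validators' rewards were discussed earlier by Buterin~\cite{buterin}, and adversaries that avoid detection go back to~\cite{aumann}.

\paragraph{Evolution of stake.}
Honest proof of stake with restaking is a P\'olya urn in which shares are martingales~\cite{fanti,rosu}. Large shares are stable under the usual reward schedules~\cite{rosu}, although very rapidly growing rewards produce a monopoly by chance~\cite{tang}. Huang et al.~\cite{huang} prove almost sure monopoly for a two-miner protocol whose leader election is biased towards the richer miner. In our setting the election is proportional, the protocol is fair, and the bias comes from the validators' incentives.

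\paragraph{Sampling and urns.}
Lahiri, Midzuno and Sen~\cite{lahiri,midzuno,sen} found that the ratio estimator is unbiased for a sample of fixed size whose first unit is drawn in proportion to size and whose other units are uniform. Their identity is the case of \Cref{cor:shuffle} in which all flows vanish. To our knowledge, the inequality for stopped samples and unequal delays is new. Our exclusion of tied limits follows the strategy of Pemantle's non-convergence theorem~\cite{pemantle}. That theorem needs a smooth drift, whereas ours jumps whenever a coalition crosses the threshold, so we give a direct proof.

\subsection{Organisation}
\Cref{sec:background} sets up the model. \Cref{sec:flow} treats a single attack and \Cref{sec:repeated} the repeated attack. \Cref{sec:examples} gives numerical examples, and \Cref{sec:discussion} discusses limitations and open problems.

\section{Background and notation}\label{sec:background}
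\paragraph{Notation.}
Validators are indexed by $[n]=\{1,\dots,n\}$. We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. For a vector $v$, let $v(A)=\sum_{i\in A}v_i$. The indicator of an event is $\ind{\cdot}$, and $a\vee b=\max\{a,b\}$.

\subsection{Glossary}
\begin{description}
\item[$v_i$:] Share of the stake held by validator $i$.
\item[$t$, $k$:] Least voting power and least size of an attacking coalition.
\item[$\A$:] Family of admissible coalitions (\Cref{def:admissible}).
\item[$O$, $D_i$:] The opener, and the delay of validator $i$ (\Cref{def:order}).
\item[$C$:] The coalition that forms.
\item[$X_i$, $\Phi_i$:] Reward of $i$ and its expectation (\Cref{def:gain}).
\item[$F_{ij}=v_iv_jb_{ij}$:] Net flow of reward from $i$ to $j$ (\Cref{def:flow}).
\item[$\gamma_s$:] Reward of epoch $s$ as a fraction of the new supply (\Cref{def:repeated}).
\end{description}

\subsection{Model}
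\paragraph{Blockchain model.}
The shares $v_1,\dots,v_n$ are positive and sum to $1$. As in~\cite{jyw,yeo}, a unit of reward is divided among the uncensored validators in proportion to stake. Honest play therefore pays $v_i$ to validator $i$.

\paragraph{Cost model.}
Detection is prohibitively expensive, so a coalition acts only if it is both powerful enough and undetectable. We call such a coalition admissible.

\begin{definition}[Admissible coalitions]\label{def:admissible}
$\A$ is a family of non-empty subsets of $[n]$ that contains $[n]$ and has two properties.
\begin{description}
\item[(A1)] Every superset of a member of $\A$ is in $\A$.
\item[(A2)] If $i,j\notin A$, $v_i\leq v_j$ and $A+i\in\A$, then $A+j\in\A$.
\end{description}
For $v_i\leq v_j$, a \emph{swing set} of $(i,j)$ is a set $A\subseteq[n]-i-j$ with $A+i\notin\A$ and $A+j\in\A$.
\end{definition}
The rule used in~\cite{jyw} is
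\[
\A(k,t)\coloneqq\{A\subseteq[n] : |A|\geq k,\ v(A)\geq t\}.
\]
An observer who notices when too much stake is missing simply raises $t$. Unions and intersections of such families also satisfy (A1) and (A2).

\subsubsection{Attack model}
The validators arrive in a random order, and the coalition $C$ is the shortest admissible prefix of that order.

\begin{definition}[Gain]\label{def:gain}
The reward of validator $i$ is $X_i\coloneqq v_i\ind{i\in C}/v(C)$, and its \emph{gain} is $\Phi_i\coloneqq\E[X_i]$.
\end{definition}

We assume that everyone signs up, as in the equilibrium of~\cite{yeo}. For fixed decisions of the others, signing up never lowers a validator's reward from the current attack. If the attack would succeed without $i$, abstaining pays $0$. Otherwise abstaining pays $v_i$ and signing up pays at least $v_i$. The next lemma shows that it is also best to be early.

\begin{lemma}\label{lem:position}
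Fix the order of all validators other than $j$, and let $P_\ell$ be the set of the first $\ell$ of them. Suppose that $j$ arrives directly after $P_\ell$. Then $j\in C$ if and only if $P_\ell\notin\A$. In that case $C=P_{\ell'}+j$, where $\ell'$ is the least index $\ell'\geq\ell$ with $P_{\ell'}+j\in\A$. In particular, $X_j$ is non-increasing in $\ell$.
\end{lemma}
\begin{proof}
By (A1), some prefix before $j$ is admissible exactly when $P_\ell$ is. The later prefixes are the sets $P_{\ell'}+j$ with $\ell'\geq\ell$. Increasing $\ell$ can only exclude $j$ or increase $\ell'$.\qed
\end{proof}

A proposer that can place itself first thus has every reason to do so.

\begin{definition}[Proposer-first order]\label{def:order}
An \emph{opener} $O$ is drawn with $\Prob(O=i)=v_i$ and arrives first. The others arrive in increasing order of their delays. The delays $D_1,\dots,D_n$ have continuous laws and are independent of each other and of $O$. Whenever $v_i\leq v_j$, we require $\Prob(D_j>x)\leq\Prob(D_i>x)$ for all $x$.
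\end{definition}
We single out three cases.
\begin{itemize}
\item In the \emph{shuffled order}, the delays are identically distributed. It differs from the order of~\cite{jyw} only in the law of the first arrival.
\item In a \emph{$\lambda$-order}, $D_i$ is exponential with rate $\lambda(v_i)$. Here $\lambda:[0,1]\to(0,\infty)$, and there is a $\delta>0$ with
\begin{equation}\label{eq:slope}
\lambda(y)-\lambda(x)\geq\delta(y-x)\qquad\text{for all }x\leq y.
\end{equation}
For example, $\lambda(x)=1+\delta x$ describes validators that sign up either by an ordinary transaction or in a block of their own, whichever comes first.
\item In the \emph{size-biased order}, $D_i$ is exponential with rate $v_i$. Each arrival is then drawn from the remaining validators in proportion to stake. This happens when validators can sign up only in their own blocks.
\end{itemize}

\section{From minnows to whales}\label{sec:flow}
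Throughout this section the order is proposer-first and $\A$ is any family as in \Cref{def:admissible}. We view the unit of reward as initially belonging to the opener, whose expected income would then be fair, and record how much of it the opener hands to each other validator.

\begin{definition}[Flow]\label{def:flow}
For $i,j\in[n]$, let
\[
a_{ij}\coloneqq\E\left[\frac{\ind{j\in C}}{v(C)}\,\middle|\,O=i\right],\qquad b_{ij}\coloneqq a_{ij}-a_{ji},\qquad F_{ij}\coloneqq v_iv_jb_{ij}.
\]
We call $F_{ij}=-F_{ji}$ the \emph{flow} from $i$ to $j$.
\end{definition}

\begin{lemma}\label{lem:flow}
For every $j$, we have $\Phi_j-v_j=\sum_{i}F_{ij}$.
\end{lemma}
\begin{proof}
Conditioning on the opener gives $\Phi_j=\sum_iv_iv_ja_{ij}$. The rewards sum to $1$, so conditioning on $O=j$ gives $\sum_iv_ia_{ji}=1$. Hence $v_j=\sum_iv_iv_ja_{ji}$, and we subtract.\qed
\end{proof}

We now determine the sign of a flow. Fix $i\neq j$ with $v_i\leq v_j$. Sort the other $n-2$ validators by delay, and let $A_\ell$ be the set of the first $\ell$, for $0\leq\ell\leq n-2$. Let $\ell_0$ be the least $\ell$ with $A_\ell+i+j\in\A$. For $h\in\{i,j\}$, define
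\[
f_h(\ell)\coloneqq\frac{\ind{A_\ell+h\notin\A}}{v(A_{\ell\vee\ell_0}+i+j)},
\]
and let $L_h$ be the number of these $n-2$ validators whose delay is less than $D_h$. The denominator of $f_h$ is the same for both values of $h$. By (A1), $f_h$ is non-increasing, and its non-zero values are at least $1$.

\begin{lemma}\label{lem:compare}
Couple $D_i$ and $D_j$, independently of the other delays, so that $D_j\leq D_i$. Then
\begin{equation}\label{eq:compare}
b_{ij}=\E\left[\frac{\ind{A_{L_j}\text{ is a swing set of }(i,j)}}{v(A_{L_j}+i+j)}\right]+\E\bigl[f_j(L_j)-f_j(L_i)\bigr],
\end{equation}
and both integrands are non-negative.
\end{lemma}
\begin{proof}
If $i$ opens, the predecessors of $j$ are $A_{L_j}+i$. By \Cref{lem:position}, $\ind{j\in C}/v(C)=f_i(L_j)$. The delays are independent of the opener, so
\[
a_{ij}=\E[f_i(L_j)]\qquad\text{and likewise}\qquad a_{ji}=\E[f_j(L_i)].
\]
Each of these expectations involves only one of $D_i$ and $D_j$, so we are free to couple the two. The quantile coupling gives $D_j\leq D_i$. Now
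\[
b_{ij}=\E\bigl[f_i(L_j)-f_j(L_j)\bigr]+\E\bigl[f_j(L_j)-f_j(L_i)\bigr].
\]
By (A2), $f_i(\ell)-f_j(\ell)$ is zero unless $A_\ell$ is a swing set. For a swing set, $A_\ell+j\in\A$ implies $\ell\geq\ell_0$, so the difference equals $1/v(A_\ell+i+j)$. The second integrand is non-negative because $L_j\leq L_i$ and $f_j$ is non-increasing.\qed
\end{proof}

The two terms of \eqref{eq:compare} are the two advantages of size: completing a coalition that a smaller validator cannot complete, and arriving sooner. They give our first theorem.

\begin{theorem}\label{thm:one}
For every stake distribution, every family $\A$ as in \Cref{def:admissible} and every proposer-first order, $F_{ij}\geq0$ whenever $v_i\leq v_j$. Consequently, if $W$ consists of the $r$ largest validators, for any $r$, then
\[
\sum_{j\in W}\Phi_j-v(W)=\sum_{i\notin W}\sum_{j\in W}F_{ij}\geq0.
\]
\end{theorem}
\begin{proof}
The first claim is \Cref{lem:compare}. For the second, sum \Cref{lem:flow} over $j\in W$. The flows within $W$ cancel.\qed
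\end{proof}

In other words, the vector of gains majorises the vector of stakes. If there are $w$ whales of power $\alpha$ and the rest are minnows, the whales gain at least $\alpha w$ for all $n$, $k$ and $t$. For the shuffled order the flows are explicit.

\begin{corollary}\label{cor:shuffle}
Under the shuffled order, for $v_i\leq v_j$,
\[
F_{ij}=v_iv_j\sum_{A}\frac{|A|!\,(n-2-|A|)!}{(n-1)!}\cdot\frac{1}{v(A+i+j)},
\]
where $A$ ranges over the swing sets of $(i,j)$. In particular, if $\A=\A(k,t)$ and every $k$ validators hold at least $t$, then $\Phi_i=v_i$ for all $i$.
\end{corollary}
\begin{proof}
We may take $D_i=D_j$, so the second term of \eqref{eq:compare} vanishes. The ratio of factorials is $\Prob(A_{L_j}=A)$. If every $k$ validators hold at least $t$, admissibility depends on size alone and there are no swing sets.\qed
\end{proof}

When only the size requirement binds, the loss found in~\cite{jyw} is therefore entirely due to the uniform choice of the opener. One might try to restore that loss with another ordering rule. We show that a rule neutral to false identities cannot do so.

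Consider rules that assign a random order to every finite set of identities with positive integer stakes. A rule is \emph{symmetric} if the order is uniform when all stakes are equal. It is \emph{split-neutral} if the law of the order is unchanged when an identity is split into two and its owner is given the earlier of their two positions. The following is an analogue for orders of the characterisation of the proportional rule in~\cite{chen}.

\begin{proposition}\label{prop:split}
Every symmetric split-neutral rule produces the size-biased order.
\end{proposition}
\begin{proof}
Split repeatedly until every identity holds one coin. The coins are ordered uniformly, and each owner stands at the position of its first coin. Given any initial segment of the coins, the next coin that belongs to an unseen owner is uniform among the coins of unseen owners. So the next owner is drawn in proportion to stake.\qed
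\end{proof}

For this order, even the return per unit of stake is monotone.

\begin{proposition}\label{prop:return}
Under the size-biased order, $v_i\leq v_j$ implies $\Phi_i/v_i\leq\Phi_j/v_j$.
\end{proposition}
\begin{proof}
Generate the whole order, including the opener, from independent exponential clocks with rates $v_1,\dots,v_n$. We have $\Phi_h/v_h=\E[\ind{h\in C}/v(C)]$, so only outcomes in which $C$ contains exactly one of $i,j$ contribute to the difference.

Condition on the other clocks and on the time $\theta$ at which the first of $i,j$ arrives. This validator is $j$ with probability $v_j/(v_i+v_j)$. The second one arrives after a further exponential time with its own rate. Let $A(x)$ be the set of other validators that have arrived by time $\theta+x$. If $A(0)\in\A$, then $C$ contains neither $i$ nor $j$. Otherwise, for $h\in\{i,j\}$, let $\tau_h\in[0,\infty]$ be the least $x\geq0$ with $A(x)+h\in\A$. The conditional contribution to $\Phi_j/v_j-\Phi_i/v_i$ is
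\[
\frac{1}{v_i+v_j}\left(e^{-v_i\tau_j}\frac{v_j}{v(A(\tau_j))+v_j}-e^{-v_j\tau_i}\frac{v_i}{v(A(\tau_i))+v_i}\right),
\]
where a term with $\tau_h=\infty$ is zero. By (A2), $\tau_j\leq\tau_i$. Hence both factors of the first term are at least the corresponding factors of the second.\qed
\end{proof}

\section{Analysis of the repeated attack}\label{sec:repeated}
We now let each attack last for one epoch, after which a new one is opened. Throughout this section, $\frac12\leq t<1$ and $1\leq k<n$. Every coalition has $v(C)\geq\frac12$, so $0\leq a_{ij}\leq2$ and $|b_{ij}|\leq2$.

\begin{definition}[Repeated attack]\label{def:repeated}
The initial supply is $B_0>0$. Epoch $s\geq0$ pays a deterministic reward $R_s>0$, and the supply $B_{s+1}=B_s+R_s$ tends to infinity. In each epoch a fresh proposer-first order is drawn for the current shares $v^s$, the coalition is its shortest prefix in $\A(k,t)$, and the rewards $R_sX^s$ are restaked. Thus
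\[
v^{s+1}=v^s+\gamma_s(X^s-v^s),\qquad\gamma_s\coloneqq R_s/B_{s+1}.
\]
\end{definition}
Since $\prod_{u<s}(1-\gamma_u)=B_0/B_s\to0$, we have $\sum_s\gamma_s=\infty$. All shares are positive at every finite time, and under honest play they would never change. We write $\E_s$ and $\Prob_s$ for conditioning on the history before epoch $s$, and $F^s_{ij}$ for the flows at $v^s$.

The proof has three steps. The shares converge, the flows rule out a limit in which a censorable validator survives beside a larger one, and randomness rules out ties.

\begin{lemma}\label{lem:converge}
Almost surely, $v^s$ converges to a limit $v^*$, and for all $i,j$,
\begin{equation}\label{eq:summable}
\sum_s\gamma_sF^s_{ij}\,(v_j^s-v_i^s)<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ consist of the $r$ largest validators at time $s$. By \Cref{thm:one}, $\E_s[v^{s+1}(W)]\geq v^s(W)$. So the sum of the $r$ largest shares is a bounded submartingale, and the sorted share vector converges almost surely.

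Let $H_s\coloneqq\|v^s\|_2^2\leq1$. By \Cref{lem:flow} and the antisymmetry of the flows,
\[
\E_s[H_{s+1}]-H_s=2\gamma_s\sum_{i<j}F^s_{ij}\,(v_j^s-v_i^s)+\E_s\|v^{s+1}-v^s\|_2^2.
\]
Every term on the right is non-negative by \Cref{thm:one}. Taking expectations and summing over $s$ gives \eqref{eq:summable}, and also $\|v^{s+1}-v^s\|_2\to0$ almost surely. The limit points of $v^s$ are permutations of one vector, so there are finitely many. As the steps tend to zero, there is only one.\qed
\end{proof}

\begin{lemma}\label{lem:strict}
Let the delays be exponential with rates $\lambda_1,\dots,\lambda_n\leq\Lambda$, and let $v_i<v_j$. Suppose that a set $Q\ni i,j$ satisfies $Q-i\in\A(k,t)$ and that all rates in $Q$ are at least $\mu>0$. Then
\[
b_{ij}\geq c\,(\lambda_j-\lambda_i),
\]
where $c>0$ depends only on $n$, $\mu$ and $\Lambda$.
\end{lemma}
\begin{proof}
Since $v_i<\frac12\leq t$, the set $\{i\}$ is not admissible. If $\{j\}$ is admissible, the empty set is a swing set, and \eqref{eq:compare} gives $b_{ij}\geq\Prob(L_j=0)\geq\lambda_j/(n\Lambda)$. This suffices.

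Suppose that $\{j\}$ is not admissible. Consider the event that the delays in $Q-i-j$ lie in $[1,2]$ and those outside $Q$ exceed $2$. Its probability is at least $\bigl(e^{-2\Lambda}(1-e^{-\mu})\bigr)^n$. On this event, the least $\ell$ with $A_\ell+j$ admissible satisfies $1\leq\ell\leq|Q|-2$. So the delay $\tau$ of the last member of $A_\ell$ lies in $[1,2]$.

If $D_j<\tau<D_i$, then $L_j<\ell\leq L_i$, and hence $f_j(L_j)\geq1$ and $f_j(L_i)=0$. Given the other delays, this has probability
\[
e^{-\lambda_i\tau}-e^{-\lambda_j\tau}\geq(\lambda_j-\lambda_i)e^{-2\Lambda}
\]
under the coupling of \Cref{lem:compare}. The claim follows from \eqref{eq:compare}.\qed
\end{proof}

Flows vanish between equal validators, so ties need a separate argument. For $G\subseteq[n]$ with $m\coloneqq|G|\geq2$, let $u_G$ be the vector equal to $1/m$ on $G$ and to $0$ elsewhere.

\begin{lemma}\label{lem:tie}
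Suppose that there are a neighbourhood $U$ of $u_G$ and a $p>0$ with the following property. For every share vector $v\in U$, if $i\neq j$ are a smallest and a largest member of $G$, then
\begin{enumerate}
\item[(i)] $\Phi_j-\Phi_i\geq v_j-v_i$, and
\item[(ii)] $\Prob(j\in C,\ i\notin C)\geq p$.
\end{enumerate}
Then $\Prob(v^*=u_G)=0$.
\end{lemma}
\begin{proof}
Shrink $U$ so that all its coordinates are within $1/(16m)$ of those of $u_G$. At time $s$, choose $i$ and $j$ as in the statement, and put
\[
Z_s\coloneqq v^s_j-v^s_i,\qquad Y_s\coloneqq X^s_j-X^s_i.
\]
If $v^s\in U$, let $\xi_s\coloneqq Y_s-\E_s[Y_s]$. Otherwise let $\xi_s$ be an independent fair sign, which we add to the history. The $\xi_s$ are martingale differences with $|\xi_s|\leq2$. When $v^s\in U$, (i) gives
\begin{equation}\label{eq:gap}
Z_{s+1}\geq(1-\gamma_s)Z_s+\gamma_sY_s\geq Z_s+\gamma_s\xi_s.
\end{equation}
Also, for $v^s\in U$, the event in (ii) gives $Y_s\geq v_j^s\geq1/(2m)$. If instead $i$ opens, which has probability at least $1/(2m)$, then $Y_s\leq2Z_s\leq1/(4m)$. Hence $\E_s[\xi_s^2]\geq c_0$ at all times, for a constant $c_0>0$.

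For $s<s'$, let $M_{s,s'}\coloneqq\sum_{u=s}^{s'-1}\gamma_u\xi_u$ and $\sigma^2\coloneqq\sum_{u=s}^{s'-1}\gamma_u^2$. Write $M$ for $M_{s,s'}$. Then $c_0\sigma^2\leq\E_s[M^2]\leq4\sigma^2$, and integrating the Azuma--Hoeffding tail bound gives $\E_s[M^4]\leq256\sigma^4$. Since $\E_s[M]=0$, H\"older's inequality yields
\[
\E_s[M\vee0]=\tfrac12\E_s|M|\geq\frac{\E_s[M^2]^{3/2}}{2\,\E_s[M^4]^{1/2}}\geq2c_1\sigma,\qquad c_1\coloneqq c_0^{3/2}/64.
\]
The Paley--Zygmund inequality gives $\Prob_s(M\geq c_1\sigma)\geq c_1^2/4$. This holds for every $s'$, and $\sigma\geq\gamma_s$. By the reverse Fatou lemma,
\begin{equation}\label{eq:escape}
\Prob_s\Bigl(\limsup_{s'\to\infty}M_{s,s'}>0\Bigr)\geq c_1^2/4.
\end{equation}

Let $\mathcal E_r$ be the event that $v^*=u_G$ and $v^s\in U$ for all $s\geq r$. On $\mathcal E_r$, for $s\geq r$, \eqref{eq:gap} gives $M_{s,s'}\leq Z_{s'}\to0$. So \eqref{eq:escape} implies $\Prob_s(\mathcal E_r)\leq1-c_1^2/4$ for all $s\geq r$. By L\'evy's zero--one law, $\Prob_s(\mathcal E_r)$ converges to the indicator of $\mathcal E_r$, which must therefore vanish almost surely. A union over $r$ finishes the proof.\qed
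\end{proof}

It remains to check (i) and (ii). The difficulty is that the vanishing validators outside $G$ also send flows to $i$ and $j$, and these flows are discontinuous in $v$. We show that whenever they can differ by a jump, the direct flow from $i$ to $j$ is large enough to outweigh it.

\begin{lemma}\label{lem:verify}
Under a $\lambda$-order, the hypotheses of \Cref{lem:tie} hold for every $G$ with $1/|G|\leq1-t$.
\end{lemma}
\begin{proof}
Write $\lambda_l=\lambda(v_l)$. The positive constants $p_0,c,\kappa,\kappa'$ below depend only on $n$ and $\lambda$. Given its opener, an order $\pi=(\pi_1,\dots,\pi_n)$ has probability
\begin{equation}\label{eq:order}
q(\pi)=\prod_{r=2}^n\frac{\lambda_{\pi_r}}{\lambda_{\pi_r}+\dots+\lambda_{\pi_n}}.
\end{equation}
On the cube $[\lambda(0),\lambda(1)]^n$, this is a Lipschitz function of the rates and is at least some $p_0>0$.

Take $v$ so close to $u_G$ that $v_i,v_j\geq1/(2m)$, and put $\rho\coloneqq1-v(G)$. Since $v_i\leq1/m\leq1-t$ and $k<n$, the set $[n]-i$ is admissible. So $i$ is censored if $j$ opens and $i$ comes last. This proves (ii) with $p=p_0/(2m)$.

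For (i), let $\Delta\coloneqq(\Phi_j-v_j)-(\Phi_i-v_i)$. By \Cref{lem:flow},
\[
\Delta=2F_{ij}+\sum_{l\neq i,j}(F_{lj}-F_{li}).
\]
For $l\in G-i-j$ we have $v_i\leq v_l\leq v_j$, so $F_{lj}\geq0\geq F_{li}$ by \Cref{thm:one}. Hence
\begin{equation}\label{eq:delta}
\Delta\geq\frac{b_{ij}}{2m^2}-\sum_{l\notin G}v_l\,|v_jb_{lj}-v_ib_{li}|.
\end{equation}

\emph{Case 1: $(i,j)$ has a swing set.} Then \eqref{eq:compare} gives $b_{ij}\geq p_0$. The sum in \eqref{eq:delta} is at most $2\rho$. So $\Delta\geq0$ when $\rho$ is small.

\emph{Case 2: $(i,j)$ has no swing set.} Together with (A2), this means that the transposition $\varsigma$ of $i$ and $j$ preserves admissibility. Writing $C(\pi)$ for the coalition of an order $\pi$, we get $C(\varsigma\pi)=\varsigma C(\pi)$. For $l\notin G$,
\[
a_{lj}=\sum_{\pi:\pi_1=l}q(\pi)\frac{\ind{j\in C(\pi)}}{v(C(\pi))},\qquad
a_{li}=\sum_{\pi:\pi_1=l}q(\varsigma\pi)\frac{\ind{j\in C(\pi)}}{v(\varsigma C(\pi))}.
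\]
The number $q(\varsigma\pi)$ is \eqref{eq:order} with $\lambda_i$ and $\lambda_j$ interchanged. The two denominators are at least $\frac12$, and by \eqref{eq:slope} they differ by at most $v_j-v_i\leq(\lambda_j-\lambda_i)/\delta$. Therefore $|a_{lj}-a_{li}|\leq\kappa(\lambda_j-\lambda_i)$. The map $\varsigma$ also sends the orders opened by $j$ to those opened by $i$, so the same argument bounds $|a_{jl}-a_{il}|$. It follows that
\[
|v_jb_{lj}-v_ib_{li}|\leq\kappa'(\lambda_j-\lambda_i).
\]
On the other hand, $b_{ij}\geq c(\lambda_j-\lambda_i)$. This is \Cref{lem:strict} with $Q=[n]$ if $v_i<v_j$, and \Cref{thm:one} if $v_i=v_j$. So \eqref{eq:delta} gives
\[
\Delta\geq\Bigl(\frac{c}{2m^2}-\kappa'\rho\Bigr)(\lambda_j-\lambda_i),
\]
which is non-negative when $\rho$ is small.\qed
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:collapse}
Let $\frac12\leq t<1$ and $k<n$, and run the repeated attack of \Cref{def:repeated} with a $\lambda$-order from any initial shares. Then almost surely the shares converge, and for every validator $i$,
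\[
v_i^*=0\qquad\text{or}\qquad v_i^*>1-t.
\]
In particular, fewer than $1/(1-t)$ validators keep a positive share. If $t=\frac12$, the share of one validator tends to $1$.
\end{theorem}
\begin{proof}
Work on the almost sure event of \Cref{lem:converge}. Let $G$ be the support of $v^*$, and let $i\in G$ have the smallest limit. Suppose that $v_i^*\leq1-t$.

If $v_i^s>1-t$ at some time, then $i$ belongs to every admissible coalition, so $X_i^s\geq v_i^s$. By induction its share never decreases afterwards, which contradicts $v_i^*\leq1-t$. Hence $v_i^s\leq1-t$, and $[n]-i$ is admissible, at all times.

Suppose that some $j$ has $v_j^*>v_i^*$. For all large $s$, \Cref{lem:strict} with $Q=[n]$ and \eqref{eq:slope} give
\[
F^s_{ij}\,(v_j^s-v_i^s)\geq c\,\delta\,v_i^sv_j^s(v_j^s-v_i^s)^2.
\]
The right side has a positive limit. Since $\sum_s\gamma_s=\infty$, this contradicts \eqref{eq:summable}.

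So $v^*=u_G$ with $1/|G|\leq1-t$. By \Cref{lem:tie,lem:verify}, each of these finitely many outcomes has probability zero.\qed
\end{proof}

\begin{remark}
The bound on the number of survivors is attained. Any $m<1/(1-t)$ validators can start with shares above $1-t$, and then all of them survive.

The hypothesis $\delta>0$ cannot be dropped. Take the shuffled order, $k>tn$, equal initial shares and a constant reward $R$. For small $\varepsilon>0$, \Cref{cor:shuffle} shows that $v^s$ is a martingale until it moves a distance $\varepsilon$ from $v^0$. Since $\sum_s\gamma_s^2\leq R/B_0$, Doob's inequality bounds the probability that it ever does so by $2R/(B_0\varepsilon^2)$.
\end{remark}

The size-biased order has base rate zero, so it is not a $\lambda$-order. The same lemmas give the following.

\begin{theorem}\label{thm:sizebiased}
Let $\frac12\leq t<1$ and $k<n$, and run the repeated attack of \Cref{def:repeated} with the size-biased order from any initial shares. Then almost surely the shares converge, and at most $\max\{k,1/(1-t)\}$ of the limits are positive.
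\end{theorem}
\begin{proof}
Suppose that the support $G$ of $v^*$ has size $m>\max\{k,1/(1-t)\}$. Let $i\in G$ have the smallest limit. Then $|G-i|\geq k$ and $v^*(G-i)\geq1-1/m>t$, so $G-i$ is admissible for all large $s$. If some $j$ has $v_j^*>v_i^*$, then \Cref{lem:strict} with $Q=G$, $\mu=v_i^*/2$ and $\Lambda=1$ contradicts \eqref{eq:summable} as before. Hence $v^*=u_G$.

We check the hypotheses of \Cref{lem:tie}, with $i$ and $j$ now as in that lemma. Near $u_G$, validator $j$ is the largest of all, so $\Phi_j/v_j\geq1$ by \Cref{thm:one}. By \Cref{prop:return},
\[
\Phi_j-\Phi_i\geq(v_j-v_i)\frac{\Phi_j}{v_j}\geq v_j-v_i,
\]
which is (i). Near $u_G$, the set $G-i$ is admissible, and with probability at least $(2m)^{-m}$ its members arrive first, starting with $j$. This gives (ii).\qed
\end{proof}

\section{Numerical examples}\label{sec:examples}
We compare three orders at $t=\frac12$. All values are computed in closed form and collected in \Cref{tab:examples}.

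\paragraph{Four validators.}
Let $v=(\frac25,\frac15,\frac15,\frac15)$. The whale's position is uniform under the order of~\cite{jyw}. Its law is $(\frac25,\frac15,\frac15,\frac15)$ under the shuffled order and $(\frac25,\frac3{10},\frac15,\frac1{10})$ under the size-biased order. The four positions pay $(\frac23,\frac23,\frac12,0)$ for $k=2$, and $(\frac12,\frac12,\frac12,0)$ for $k=3$. For $k=2$, \Cref{cor:shuffle} gives a flow of $\frac1{30}$ from each minnow, which accounts for the whale's profit of $\frac1{10}$.

\paragraph{One large operator.}
Let one whale hold $\alpha=0.223$, the largest Ethereum share reported in~\cite{jyw}, and spread the rest evenly. Let $n\to\infty$ with $k/n\to0.8$. Only the size requirement binds, and an included whale earns $\alpha/(\alpha+0.8(1-\alpha))$. The three orders include it with limiting probabilities $0.8$, $\alpha+0.8(1-\alpha)$ and $1$. A loss of about $5\%$ under the uniform order becomes a profit of about $18\%$ under the size-biased order.

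\begin{table}[htbp]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
 & Honest & Uniform & Shuffled & Size-biased\\
\hline
Four validators, $k=2$ & $2/5$ & $11/24$ & $1/2$ & $17/30$\\
Four validators, $k=3$ & $2/5$ & $3/8$ & $2/5$ & $9/20$\\
One large operator & $0.223$ & $0.211$ & $0.223$ & $0.264$
\end{tabular}
\caption{Expected reward of the whale. The last two columns are proposer-first.}
\label{tab:examples}
\end{table}

\section{Discussion and implications}\label{sec:discussion}
Under a proposer-first order, the largest validators have no expected loss that could deter them from the attack (\Cref{thm:one}). Under the repeated attack with a $\lambda$-order, a stricter head count does not change who can survive, even at $k=n-1$ (\Cref{thm:collapse}). The parameter that does matter is $t$. A monitor that reliably punishes the exclusion of more than a fraction $\eta\leq\frac12$ of the stake imposes $t\geq1-\eta$, and so protects every validator holding more than $\eta$. The results leave several questions open.

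\paragraph{Speed of centralisation.}
\Cref{thm:collapse,thm:sizebiased} are asymptotic, and our constants deteriorate quickly with $n$. They assume a fixed set of identities, full restaking and a supply that grows without bound. We make no claim about calendar time at real issuance rates.

\paragraph{Strategic orders and patient validators.}
We assume that larger validators are not slower. A proposer that deliberately selects small partners violates this, and an equilibrium of bribes for positions might do so as well. We also assume that the one-epoch equilibrium is played in every epoch. It is open whether validators that foresee the collapse can sustain an agreement to prevent it.

\paragraph{Rewards that depend on participation.}
In our model the reward of an epoch does not depend on who is censored. Tying it to participation is one of the countermeasures discussed in~\cite{yeo}. It would be useful to know which such rules, if any, keep the shares from concentrating.

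\end{document}
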